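# BAYES ESTIMATION OF A SURVIVAL FUNCTION UNDER A KNOWN COMPETING RISK: A PHASE TRANSITION FOR GIBBS-TYPE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample is drawn from the survival function $(1-F_0)(1-G)$, with $F_0$ known. Shyamalkumar (1996a) proved that for continuous data the Bayes estimator of $1-G$ under a Dirichlet prior tends to one. We find the almost sure limit of the posterior, at every continuous true distribution, for Gibbs-type priors of index $0\le\sigma<1$ whose predictive weights satisfy a uniformity condition. The Dirichlet, Pitman–Yor and normalized generalized gamma priors all qualify. We assume that $F_0$ and the base measure have positive densities. The collapse seen for the Dirichlet prior occurs if and only if an explicit integral $R$ is at most one. For $R>1$ the limit is nondegenerate, but it is never the truth. For Dirichlet and Pitman–Yor priors we also find the limit of $n$ times the estimator of $G$. Finally, under a local boundedness condition on the densities, all species sampling priors with a given base measure are inconsistent on a common open dense set of continuous distributions.

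*Key words and phrases:* Survival analysis, Bayesian consistency, Pitman–Yor process, species sampling, large deviations.

## 1 Introduction

Suppose that we observe $Z_i=X_i\wedge Y_i$, $i=1,\dots,n$, where the $X_i$ have an unknown distribution $G$ and the independent $Y_i$ have a known distribution $F_0$. We are not told which of the two variables was the smaller. Writing a bar for survival functions, the data come from $\bar F_0\bar G$. The problem is to estimate $G$ when its true value $G_0$ is continuous.

The nonparametric maximum likelihood estimator is inconsistent here; see Rojo and Samaniego (1991). The closest earlier result to ours is Theorem 5.2 of Shyamalkumar (1996a): under a Dirichlet prior, the Bayes estimator of $\bar G(u)$ tends to one almost surely. We call this *collapse*. That paper offers the discreteness of the Dirichlet process as a heuristic explanation. Shyamalkumar (1996b) obtains positive results with a prior on unimodal densities.

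More is known in neighbouring models. When the $X_i$ are observed directly, the Pitman–Yor posterior with index $\sigma$ and base measure $\alpha_0$ converges at a continuous $G_0$ to $\sigma\alpha_0+(1-\sigma)G_0$; see James (2008) and Jang, Lee and Lee (2010). De Blasi, Lijoi and Prünster (2013) treat Gibbs-type priors in that setting, and Linero (2026) treats Dirichlet priors with random total mass. Kim and Lee (2001) study neutral to the right priors when the censoring indicators are observed. Pruitt (1992) and Ghosh, Hjort, Messan and Ramamoorthi (2006) give Dirichlet inconsistencies under bivariate censoring. These results do not cover our model. Here both the indicators and the ties among the $X_i$ are hidden, and outside the Dirichlet case the indicators are dependent a posteriori.

We show that collapse is one of two phases. Let $F_0$ and $\alpha_0$ have positive densities, and take a Gibbs-type prior satisfying condition (C) below. We find the limit of the posterior at every continuous $G_0$, give a necessary and sufficient condition for collapse, and prove inconsistency in both phases. For example, if $\bar G_0=\bar F_0^{\,\gamma}$, collapse occurs exactly when $\sigma(1+\gamma)\le1$. The theorem of Shyamalkumar is contained in the case $\sigma=0$.

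The second section describes the priors and the standing assumptions. In the third we derive the estimator for an arbitrary species sampling prior and find an obstruction to consistency that holds at every sample size. The fourth section contains the main result, Theorem 4.1, and the rate of collapse for Dirichlet and Pitman–Yor priors, Theorem 4.2.

## 2 Pre-requisites in Bayesian Nonparametrics

### 2.1 Species Sampling and Gibbs-type Priors

A *species sampling prior* with continuous base measure $\alpha_0$ is the law of
$$G=\sum_jP_j\delta_{\zeta_j}+\Big(1-\sum_jP_j\Big)\alpha_0,$$
where the $\zeta_j$ are i.i.d. from $\alpha_0$ and independent of the weights. We use the following facts from Pitman (1996). A sample $X_1,\dots,X_n$ from $G$ is generated by drawing an exchangeable random partition and giving its blocks i.i.d. values from $\alpha_0$. The posterior mean of $G$ given the sample is a convex combination of $\alpha_0$ and the point masses at the block values. Its coefficients depend only on the partition.

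The prior is of *Gibbs type* with index $\sigma$ (Gnedin and Pitman, 2006) if a partition into blocks of sizes $n_1,\dots,n_k$ has probability $V_{n,k}\prod_i(1-\sigma)_{n_i-1}$. Here $(c)_j$ is the rising factorial and $V_{1,1}=1$. We take $0\le\sigma<1$ and all $V_{n,k}>0$. After $n$ items in $k$ blocks, the next item opens a new block with probability $p_{n,k}$, where
$$p_{n,k}=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad 1-p_{n,k}=(n-\sigma k)\frac{V_{n+1,k}}{V_{n,k}}.\tag{1}$$
Our condition on the prior is
$$\max_{1\le k\le n}\big|p_{n,k}-\sigma k/n\big|\to0.\tag{C}$$

**Fact 2.1** *The Dirichlet, Pitman–Yor and normalized generalized gamma priors satisfy (C).*

PROOF. For the Pitman–Yor prior with $\theta>-\sigma$ we have $p_{n,k}=(\theta+\sigma k)/(\theta+n)$. The Dirichlet prior with total mass $\theta$ is the case $\sigma=0$.

For the normalized generalized gamma prior (Lijoi, Mena and Prünster, 2007), with $\sigma,\beta>0$,
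$$V_{n,k}=\frac{\sigma^ke^{\beta^\sigma}}{\Gamma(n)}\int_0^\infty v^{n-1}(v+\beta)^{\sigma k-n}e^{-(v+\beta)^\sigma}dv.$$
Let $E_{n,k}$ refer to the density proportional to the integrand. By (1) and the monotone likelihood ratio in $k$,
$$0\le p_{n,k}-\frac{\sigma k}{n}\le E_{n,k}\frac{\beta}{v+\beta}\le E_{n,1}\frac{\beta}{v+\beta}.$$
The last density is proportional to $(v/(v+\beta))^{n-1}$ times a fixed positive density. Its mass therefore escapes to infinity, and the bound tends to zero. □

### 2.2 Posterior Consistency

The following assumptions hold throughout.

- $F_0$ and $\alpha_0$ have positive finite densities $f_0$ and $\alpha_0'$ on $(0,\infty)$. We fix Borel versions of them.
- The $Z_i$ are i.i.d. from $\bar H_0=\bar F_0\bar G_0$, where $G_0$ is a continuous distribution on $(0,\infty)$.

Put
$$\tau=\sup\{u:\bar G_0(u)>0\}\le\infty,\qquad a(u)=\frac{\alpha_0'(u)\bar F_0(u)}{f_0(u)}.$$
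We write $\Pi(\cdot\mid Z)$ for the version of the posterior given by Lemma 3.1, and $\hat G_n$ for its mean. The choice of versions matters only if $G_0$ has a singular part.

The posterior is *consistent* at $G_0$ if, almost surely, the mass of each weak neighbourhood of $G_0$ tends to one. This implies $\hat G_n(u)\to G_0(u)$ for every $u$. All almost sure statements refer to sampling from $H_0$.

## 3 Bayesian Estimator: Species Sampling Priors

### 3.1 The Estimator

The observations are almost surely distinct. As in the proof of Lemma 5.1 of Shyamalkumar (1996a), it helps to take them in decreasing order. Label them $z_0>z_1>\dots>z_{n-1}$, label the $X$'s correspondingly, and put
$$b_m=\bar\alpha_0(z_m)+a(z_m),\qquad N=N(u)=\#\{m:z_m>u\}.$$
For a vector $\mathbf b$ of any length, let $L(\mathbf b)=E\prod_Bb_{\min B}$. The expectation is over the prior partition of the index set, and the product is over its blocks.

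**Lemma 3.1** *The posterior probability of a partition is proportional to its prior probability times $\prod_Bb_{\min B}$. Given the partition, the block values are independent, and a block with least index $m$ has a value with law*
$$b_m^{-1}\big[a(z_m)\delta_{z_m}+\alpha_0|_{(z_m,\infty)}\big].$$
*Moreover $E[\bar G(u)^j\mid Z]=L(\mathbf b^{(j)})/L(\mathbf b)$, where $\mathbf b^{(j)}$ is obtained by inserting $j$ copies of $\bar\alpha_0(u)$ after the first $N$ entries of $\mathbf b$.*

PROOF. Given the partition, different blocks are independent. Consider a block $B$ with least index $m$. Since its observations are distinct, its value either exceeds $z_m$ or equals $z_m$. These cases contribute the densities
$$\bar\alpha_0(z_m)\prod_{i\in B}f_0(z_i)\qquad\text{and}\qquad\alpha_0'(z_m)\bar F_0(z_m)\prod_{i\in B\setminus\{m\}}f_0(z_i).$$
Their sum is $b_m\prod_{i\in B}f_0(z_i)$, which proves the first two assertions.

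The $j$th moment is the posterior probability that $j$ further lifetimes exceed $u$. By exchangeability we may place these after the first $N$ items. A block whose first member is a new item contributes $\bar\alpha_0(u)$. Every other block contributes as before. □

### 3.2 Inconsistency

**Theorem 3.1** *Suppose that $a$ is bounded on compact subsets of $(0,\infty)$. For every species sampling prior with base measure $\alpha_0$, every sample of distinct points, and all $0<u_1<u_2\le u_3<u_4\le\infty$,*
$$\frac{\hat G_n(u_3,u_4]}{\alpha_0(u_3,u_4]}\ \ge\ \frac{\hat G_n(u_1,u_2]}{\alpha_0(u_1,u_2]+\sup_{(u_1,u_2]}a}.\tag{2}$$
*Let $\mathcal U$ be the set of continuous distributions that violate (2) for some $u_1,\dots,u_4$. Every such prior is inconsistent at every $G_0\in\mathcal U$. The set $\mathcal U$ is weakly open and dense among continuous distributions. It contains every continuous $G_0$ with $\liminf_{u\to\infty}\bar G_0(u)/\bar\alpha_0(u)=0$.*

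PROOF. By Section 2.1 and Lemma 3.1, there are nonnegative numbers $c_*,c_m$ such that
$$\hat G_n=c_*\alpha_0+\sum_mc_m\big[a(z_m)\delta_{z_m}+\alpha_0|_{(z_m,\infty)}\big].$$
Let $c=c_*+\sum_{z_m\le u_2}c_m$. The left side of (2) is at least $c$ and the right side is at most $c$.

Weak convergence to a continuous distribution implies uniform convergence. Hence (2) fails throughout a weak neighbourhood of any $G_0\in\mathcal U$, and $\hat G_n$ never enters that neighbourhood. This gives inconsistency and openness.

For the last assertion, choose $(u_1,u_2]$ of positive $G_0$ probability, $u_4=\infty$, and a suitable large $u_3$. In particular $\mathcal U$ contains all continuous distributions of bounded support, so it is dense. □

## 4 Bayesian Estimator: Gibbs-type Priors

In this section the prior is of Gibbs type, with $0\le\sigma<1$, and satisfies (C). We no longer assume that $a$ is locally bounded.

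### 4.1 The Estimator

Let $\xi_m=1$ if $m$ is the least index of its block and $\xi_m=0$ otherwise, so that $\xi_0=1$. Put
$$K_m=\sum_{i<m}\xi_i,\qquad x_m=m-\sigma K_m\in[(1-\sigma)m,\,m].$$
Multiplying the probabilities (1) shows that $\xi$ has prior probability
$$P_n(\xi)=V_{n,K_n}\prod_{\xi_m=0}x_m.$$
This law of the least elements is known; see Nacu (2006) and Griffiths and Spanò (2007). By Lemma 3.1, the posterior law of $\xi$ is
$$\pi_n(\xi)\ \propto\ P_n(\xi)\prod_{\xi_m=1}b_m.\tag{3}$$

The function $\bar H_0$ is continuous and strictly decreasing on $[0,\tau)$. We use $t=\bar H_0(u)\in(0,1)$ as a time scale and define
$$b(t)=(\bar\alpha_0+a)\big(\bar H_0^{-1}(t)\big).$$
Then $b_m=b(U_{(m)})$, where $U_{(0)}<\dots<U_{(n-1)}$ are the order statistics of the independent uniform variables $U_i=\bar H_0(Z_i)$. The quantity that separates the two phases is
$$R=\sigma\int_0^1b(t)\,t^{\sigma-1}dt=\sigma\int_0^\tau(\bar\alpha_0+a)\,\bar H_0^{\sigma-1}\,dH_0\in[0,\infty],\tag{4}$$
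with $R=0$ when $\sigma=0$.

Let $\mathcal K$ be the set of nondecreasing 1-Lipschitz functions $y$ on $[0,1]$ with $y(0)=0$. It is compact in the uniform norm. Let $y_n\in\mathcal K$ interpolate the points $(m/n,K_m/n)$ linearly. To each $y\in\mathcal K$ we attach
$$\kappa=y(1),\qquad x(t)=t-\sigma y(t),\qquad \phi(t)=\exp\Big(-\int_t^1\frac{1-y'}{x}\Big),\qquad w(t)=\sigma\kappa\,\phi(t)^\sigma.$$
For $0\le u<\tau$ and $t=\bar H_0(u)$, put
$$\Gamma_u(y)=\frac{x(t)+\bar\alpha_0(u)\,w(t)}{\phi(t)}.\tag{5}$$
Note that $\Gamma_u(0)=1$. The functional $\Gamma_u$ is continuous on $\mathcal K$. Indeed, uniform convergence of $y$ gives weak convergence of $y'$ in $L^2$ and uniform convergence of $1/x$ on $[t,1]$.

**Lemma 4.1** *Almost surely, for $0<u<\tau$ and $j=1,2$,*
$$E[\bar G(u)^j\mid Z]=E_{\pi_n}\big[\Gamma_u(y_n)^j\big]+o(1).$$

PROOF. We have $N/n\to t>0$. A term of $L(\mathbf b^{(j)})$ is specified by $\xi$ and $j$ inserted indicators. If $l$ of these equal one, its ratio to the term of $L(\mathbf b)$ specified by $\xi$ is
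$$\frac{V_{n+j,K_n+l}}{V_{n,K_n}}\ \bar\alpha_0(u)^l\,\big(x_N+O(1)\big)^{j-l}\prod_{m\ge N,\ \xi_m=0}\Big(1+\frac{j-\sigma l}{x_m}\Big).\tag{6}$$
For $j=1$ the $O(1)$ term is zero.

By (1) and (C),
$$n^{j-l}\,V_{n+j,K_n+l}/V_{n,K_n}=(\sigma K_n/n)^l+o(1).$$
Since $x_m\ge(1-\sigma)N$ for $m\ge N$, the product in (6) is $\phi(t)^{\sigma l-j}+o(1)$, with $\phi$ computed from $y_n$. Both estimates are uniform in $\xi$. Summing over the inserted indicators with the binomial theorem gives $\Gamma_u(y_n)^j+o(1)$. □

### 4.2 A Variational Problem

Let $\sigma>0$. Write $D(p\|r)$ for the Kullback–Leibler divergence between Bernoulli laws. Put $q=b/(1+b)$ and, for $y\in\mathcal K$, put $r(t)=\sigma y(t)/t$. Define
$$\Phi(y)=\int_0^1\big[y'\log r+(1-y')\log(1-r)\big],\qquad I(y)=\int_0^1D(y'\|q),\qquad J=\Phi-I.$$
Using $1-y'=(x'-1+\sigma)/\sigma$, we can integrate to obtain
$$\Phi(y)=\kappa\log(\sigma\kappa)+\frac{1-\sigma\kappa}{\sigma}\log(1-\sigma\kappa)-\frac{1-\sigma}{\sigma}\int_0^1\log\frac{x(t)}t\,dt.\tag{7}$$
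As $1-\sigma\le x(t)/t\le1$, the functional $\Phi$ is bounded and continuous.

The functional $I$ is convex and lower semicontinuous, and it vanishes when $y'=q$. Thus $J$ attains a finite maximum. Also
$$J(y)=\int_0^1\big[y'\log q+(1-y')\log(1-q)\big]-\int_0^1D(y'\|r).\tag{8}$$
The first integral is affine, with values in $[-\infty,0]$, and the second is finite. Since $D$ is jointly convex, $J$ is concave.

**Lemma 4.2** *The maximizer $y^*$ of $J$ is unique. If $R\le1$ then $y^*=0$. If $R>1$ then $y^*$ is the unique nonzero solution in $\mathcal K$ of*
$$y'=\frac{bw}{x+bw}\quad\text{a.e.}\tag{9}$$

PROOF. We shall use the following observation. No nonzero $y\in\mathcal K$ satisfies $y'=r$ a.e., because this equation gives $y=\kappa t^\sigma$, contradicting $y\le t$.

*The threshold.* Split $D=D_1+D_2$, where
$$D_1(p,r)=p\log\frac pr-p+r,\qquad D_2(p,r)=D_1(1-p,1-r).$$
Both parts are nonnegative and vanish only when $p=r$. We have
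$$\int y'\log y=\kappa\log\kappa-\kappa,\qquad\int y/t=-\int y'\log t.$$
So if $J(0)=-\int\log(1+b)$ is finite, (8) gives, for $y\ne0$,
$$J(y)-J(0)=\int_0^1y'\log\frac{\kappa\,\sigma b\,t^{\sigma-1}}{y'}-\int_0^1D_2(y',r).\tag{10}$$

If $R\le1$, then $b$ is integrable and $J(0)$ is finite. By Jensen's inequality, the first term of (10) is at most $\kappa\log R\le0$. The second integral is positive by the observation. Hence $0$ is the only maximizer.

Now let $R>1$. If $J(0)=-\infty$, then $0$ is not a maximizer. Otherwise choose a set $A$ on which $bt^{\sigma-1}$ is bounded and for which $R_A=\sigma\int_Abt^{\sigma-1}>1$. For $y'=\varepsilon\sigma bt^{\sigma-1}1_A$, the expression (10) equals $\varepsilon R_A\log R_A+O(\varepsilon^2)$. Again $0$ is not a maximizer.

*The equation.* Let $y\ne0$ and $\tilde y\in\mathcal K$, and put $\eta=\tilde y-y$. We have $|\eta(t)|\le t$. By (7), dominated convergence and Fubini's theorem, the derivative of $\Phi(y+\varepsilon\eta)$ at $\varepsilon=0+$ is $\int\eta'v$, where
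$$v(t)=\log\frac{\sigma\kappa}{1-\sigma\kappa}+(1-\sigma)\int_t^1\frac1x=\log\frac{w(t)}{x(t)}.$$
The second equality holds because the two sides agree at $t=1$ and have the same derivative. The function $v$ is integrable.

If $y$ maximizes $J$, convexity of $I$ gives $\int\eta'v\le I(\tilde y)-I(y)$. So $y$ maximizes $\int\tilde y'v-I(\tilde y)$ over $\tilde y\in\mathcal K$. Pointwise maximization gives $y'=be^v/(1+be^v)$, which is (9).

Conversely, if a nonzero $y$ satisfies (9), then $I(y)<\infty$ and $I(y+\varepsilon\eta)-I(y)\ge\varepsilon\int\eta'v$. By concavity,
$$J(\tilde y)-J(y)\le\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big[J(y+\varepsilon\eta)-J(y)\big]\le0.$$
So $y$ is a maximizer.

*Uniqueness for $R>1$.* Let $y_0,y_1$ be maximizers. By (9), $0<y_i'<1$ a.e. Their midpoint is also a maximizer. By (8) and the equality case of the log-sum inequality,
$$\frac{y_0'}{r_0}=\frac{y_1'}{r_1},\qquad\frac{1-y_0'}{1-r_0}=\frac{1-y_1'}{1-r_1}\quad\text{a.e.}$$
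The first identity gives $y_1=cy_0$ for a constant $c$. The second then reads $(c-1)(y_0'-r_0)=0$ a.e., so $c=1$ by the observation. □

For $\sigma=0$ we set $y^*=0$. The next lemma rests on large deviations for the number of blocks. For the Pitman–Yor prior itself, without the tilt (3), these were studied by Feng and Hoppe (1998).

**Lemma 4.3** *Almost surely, $\pi_n(\|y_n-y^*\|_\infty\ge\varepsilon)\to0$ for every $\varepsilon>0$. If $\sigma>0$, the convergence is exponentially fast.*

PROOF. First let $\sigma=0$. For $m\ge1$, the odds of $\xi_m=1$ given the other indicators are $b_mV_{n,k+1}/(mV_{n,k})$, for some $1\le k<n$. By (1) and (C),
$$\frac{V_{n,k+1}}{V_{n,k}}=(n-1)\frac{p_{n-1,k}}{1-p_{n-1,k}}\le n\varepsilon_n,\qquad\varepsilon_n\to0.$$
For each $\delta>0$, therefore,
$$E_{\pi_n}K_n/n\le\delta+\frac1n+\frac1n\sum_m\min(1,\varepsilon_nb_m/\delta).$$
The right side tends to $\delta$ by the strong law. Since $\|y_n\|_\infty=K_n/n$, this settles the case $\sigma=0$.

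Let $\sigma>0$. We first show that, uniformly in $\xi$,
$$\log P_n(\xi)=n\Phi(y_n)+o(n).\tag{11}$$
The weights $V^0_{n,k}=\sigma^{k-1}(k-1)!/(n-1)!$ have $p^0_{n,k}=\sigma k/n$. By (1),
$$\log\frac{V_{n,k}}{V^0_{n,k}}=\sum_{i=1}^{k-1}\log\frac{p_{i,i}}\sigma+\sum_{i=k}^{n-1}\log\frac{1-p_{i,k}}{1-\sigma k/i}.$$
By (C), this is $o(n)$ uniformly in $k$.

If $\xi_m=0$, then $nx(t)\in[x_m,x_m+1]$ on $[m/n,(m+1)/n]$, and $\sum_{m\ge1}1/x_m=O(\log n)$. Stirling's formula now gives
$$\log\Big(V^0_{n,K_n}\prod_{\xi_m=0}x_m\Big)=n\Big[\kappa\log(\sigma\kappa)-\kappa+1+\int_0^1(1-y_n')\log x\Big]+O(\log n).$$
The bracket equals $\Phi(y_n)$, which proves (11).

Next let $Q_n$ be the law under which $\xi_0=1$ and the other $\xi_m$ are independent Bernoulli variables with means $q(U_{(m)})$. By (3), $\pi_n\propto P_nQ_n$.

For continuous $f$, the Glivenko–Cantelli theorem and the strong law give, almost surely,
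$$\frac1n\log E_{Q_n}\exp\Big(n\int fy_n'\Big)\to\Lambda(f)=\int_0^1\log(1-q+qe^f).$$
Here we use that $v\mapsto\log(1-q+qe^v)$ is 1-Lipschitz and vanishes at zero. Both sides are 1-Lipschitz in $f\in L^1$. Hence the convergence holds for all $f\in L^2$ on one event of probability one.

We apply Corollary 4.6.14 of Dembo and Zeitouni (1998). It states that an exponentially tight sequence in a locally convex Hausdorff space, whose limiting logarithmic moment generating function is finite and Gateaux differentiable, satisfies the large deviation principle with the Legendre transform as rate function.

Take $L^2[0,1]$ with its weak topology. The $y_n'$ lie in the compact set $\{0\le y'\le1\}$, on which this topology is that of $\mathcal K$. The function $\Lambda$ is finite and Gateaux differentiable. Its Legendre transform on this set is $I$, as one sees by truncating the pointwise maximizer and using monotone convergence. Thus $y_n$ satisfies the large deviation principle under $Q_n$ with rate function $I$.

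Since $\Phi$ is bounded and continuous, (11) and Varadhan's lemma give, for closed $C\subset\mathcal K$,
$$\limsup\frac1n\log\pi_n(y_n\in C)\le\sup_CJ-\max_{\mathcal K}J.$$
If $y^*\notin C$, the right side is negative, by upper semicontinuity, compactness and Lemma 4.2. □

### 4.3 Inconsistency

Define the nonrandom function $G^*$ on $[0,\tau)$ by $\bar G^*(u)=\Gamma_u(y^*)$. It depends on the prior only through $\sigma$ and $\alpha_0$.

**Theorem 4.1** *Under the standing assumptions, let the prior be of Gibbs type with $0\le\sigma<1$ and satisfy (C). Almost surely, for all $T<\tau$ and $\varepsilon>0$,*
$$\Pi\Big(\sup_{u\le T}|G(u)-G^*(u)|>\varepsilon\ \Big|\ Z\Big)\to0,\qquad\sup_{u\le T}|\hat G_n(u)-G^*(u)|\to0.$$
*Moreover:*

1. *If $R\le1$, then $G^*\equiv0$, so the estimator collapses.*
2. *If $R>1$, then $G^*$ is given by (5) at the unique nonzero solution $y^*$ of (9). It satisfies $G^*(u)\ge\sigma y^*(1)\,\alpha_0(u)>0$ for $0<u<\tau$.*
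3. *In both cases $G^*\ne G_0$. The posterior and the Bayes estimator are therefore inconsistent at every continuous $G_0$, including $G_0=\alpha_0$.*

PROOF. By Lemmas 4.1 and 4.3, the first two posterior moments of $\bar G(u)$ converge to $\bar G^*(u)$ and $\bar G^*(u)^2$. The function $G^*$ is continuous and $G^*(0)=0$. Chebyshev's inequality and the monotonicity of distribution functions give the two uniform statements. Part 1 follows from $y^*=0$, and in that case $G^*\ne G_0$ is clear.

Let $R>1$, and let $\kappa,x,\phi,w$ belong to $y=y^*$. By (9),
$$\phi'=\frac{\phi}{x+bw},\qquad\Big(\frac x\phi\Big)'=\frac{(1-\sigma)bw}{\phi\,(x+bw)},\qquad\Big(\frac w\phi\Big)'=-\frac{(1-\sigma)w}{\phi\,(x+bw)}.$$
Regard these functions as functions of $u$ through $t=\bar H_0(u)$, and put $c=w/\phi$. Since $\phi\le1$, we have $c\ge\sigma\kappa$. By (5), $(x+bw)/\phi=\bar G^*+ac$. Differentiating (5) gives the following identity of measures on $(0,\tau)$:
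$$dG^*=c\,d\alpha_0+(1-\sigma)\frac{ac}{\phi\,(\bar G^*+ac)}\,dH_0.\tag{12}$$
This proves part 2. The equation for $\phi'$ also gives
$$\int_0^\tau\frac{dH_0}{\bar G^*+ac}=\int_0^1\phi'(t)\,dt\le1.\tag{13}$$

It remains to prove part 3 for $R>1$. If $\tau<\infty$, then $\bar G^*(u)\ge\sigma\kappa\bar\alpha_0(\tau)>0$ for all $u<\tau$, whereas $\bar G_0(\tau)=0$. So $G^*\ne G_0$.

Suppose that $\tau=\infty$ and $G^*=G_0$. Using (12) and $\bar F_0\alpha_0'=af_0$, we get
$$dH_0=f_0\bar G^*\,du+\bar F_0\,dG^*=(\bar G^*+ac)f_0\,du+d\mu,$$
where $\mu$ is a nonzero positive measure. The left side of (13) then exceeds $\int_0^\infty f_0=1$, a contradiction. □

The threshold has a simple form in terms of hazard rates.

**Corollary 4.1** *In Theorem 4.1, let $\sigma>0$ and suppose that $G_0$ has a density. Let $\lambda_G$ and $\lambda_F$ be the hazard rates of $G_0$ and $F_0$. The estimator collapses if and only if*
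$$\frac{\int_0^\tau(\lambda_G/\lambda_F)\,\bar H_0^\sigma\,d\alpha_0}{\int_0^\tau\bar H_0^\sigma\,d\alpha_0}\le\frac{1-\sigma}\sigma.$$
*If $\bar G_0=\bar F_0^{\,\gamma}$, this condition is $\sigma(1+\gamma)\le1$, whatever the base measure.*

PROOF. Fubini's theorem gives $\sigma\int\bar\alpha_0\bar H_0^{\sigma-1}dH_0=1-\int\bar H_0^\sigma d\alpha_0$. Also $a\,dH_0=(1+\lambda_G/\lambda_F)\bar H_0\,d\alpha_0$. Hence
$$R-1=\int_0^\tau\big[\sigma\lambda_G/\lambda_F-(1-\sigma)\big]\bar H_0^\sigma\,d\alpha_0.\qquad\square$$

### 4.4 The Rate of Collapse

Put $t_m=(m+1)/n$ and
$$\nu_n=\frac1n\sum_{m=1}^{n-1}b_mt_m^{\sigma-1}\delta_{t_m}.$$
To avoid further moment assumptions we use a reverse martingale argument, a device familiar from the theory of U- and L-statistics.

**Lemma 4.4** *If $\sigma>0$ and $R<\infty$, then almost surely $\nu_n$ converges weakly on $[0,1]$ to $\nu(dt)=b(t)t^{\sigma-1}dt$.*

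PROOF. For continuous test functions vanishing near zero, convergence follows from the strong law and the Glivenko–Cantelli theorem. We must control the mass near zero.

For $f=b1_{(0,\delta)}$ put
$$c_n(m)=\prod_{j=m+1}^{n-1}\Big(1+\frac{1-\sigma}j\Big),\qquad S_n=\frac1n\sum_{m=0}^{n-1}c_n(m)f(U_{(m)}).$$
The ratio $c_n(m)/t_m^{\sigma-1}$ lies between two positive constants.

Let $\mathcal F_n$ be generated by the order statistics of $U_1,\dots,U_n$ and by $U_{n+1},U_{n+2},\dots$. Given $\mathcal F_n$, the first $n-1$ variables are obtained by deleting a uniformly chosen order statistic. The coefficient of $f(U_{(m)})$ in $E[S_{n-1}\mid\mathcal F_n]$ is therefore
$$\frac{m\,c_{n-1}(m-1)+(n-1-m)\,c_{n-1}(m)}{n(n-1)},$$
where a term with a zero multiplier is omitted. This equals $c_n(m)/n$ for $m\ge1$ and is smaller for $m=0$. So $S_n,S_{n-1},\dots,S_1$ is a nonnegative supermartingale.

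Given $U_1=t$, the number $M$ of smaller observations is binomial with parameters $(n-1,t)$, and $E[n/(M+1)]\le1/t$. Jensen's inequality gives $ES_n\le C\nu(0,\delta)$. By the maximal inequality,
$$P\big(\sup_nS_n>\lambda\big)\le C\nu(0,\delta)/\lambda.$$
As $\sup_nS_n$ is monotone in $\delta$, it tends to zero almost surely as $\delta\downarrow0$. Finally, $\nu_n[0,\delta/2]\le C'S_n$ for all large $n$. □

**Theorem 4.2** *Under the standing assumptions, take the Pitman–Yor prior with $0\le\sigma<1$ and $\theta>-\sigma$, and fix $0<u<\tau$. If $R<1$, then almost surely*
$$n\hat G_n(u)\to\frac{\theta+\sigma}{1-R}\left[\int_0^u\bar H_0^{\sigma-1}d\alpha_0+(1-\sigma)\int_0^ua\,\bar H_0^{\sigma-2}dH_0\right].\tag{14}$$
*This includes the Dirichlet case $\sigma=R=0$, the only case in which the limit (14) can be infinite. If $R\ge1$, then $n\hat G_n(u)\to\infty$ almost surely.*

PROOF. Put $t=\bar H_0(u)$ and
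$$A_n=\prod_{m\ge N,\ \xi_m=1}\frac{x_m}{x_m+1-\sigma},\qquad B_n=\prod_{m\ge N,\ \xi_m=0}\Big(1+\frac{1-\sigma}{x_m}\Big).$$
Telescoping gives $x_N\prod_{m\ge N,\,\xi_m=0}(1+1/x_m)=x_nA_n$. Since $x_n+\theta+\sigma K_n=\theta+n$, formula (6) with $j=1$ yields
$$(\theta+n)\hat G_n(u)=E_{\pi_n}\Big[x_n(1-A_n)+(\theta+\sigma K_n)\big(1-\bar\alpha_0(u)B_n\big)\Big].\tag{15}$$
For large $n$, the integrand is bounded in absolute value by a constant times $K_n$. For $R<1$ we show that (15) tends to
$$\frac{\theta+\sigma}{1-R}\Big[(1-\sigma)\int_t^1b(s)s^{\sigma-2}ds+1-\bar\alpha_0(u)t^{\sigma-1}\Big].\tag{16}$$
Integrating by parts in the term of $b$ that involves $\bar\alpha_0$ turns (16) into (14).

*The case $\sigma=0$.* The $\xi_m$ are independent, with means $e_m=\theta b_m/(m+\theta b_m)$. The proof of Lemma 4.3 gives $\sum e_m=o(n)$. Hence
$$EB_n=\prod_{m\ge N}\Big(1+\frac{1-e_m}m\Big)\to\frac1t,\qquad1-EA_n\sim\sum_{m\ge N}\frac{e_m}{m+1}.$$
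By the strong law, $n$ times the last sum tends to $\theta\int_t^1b(s)s^{-2}ds$. For the upper bound, use $e_m\le\theta b_m/m$. For the lower bound, truncate $b$ and then remove the truncation. This proves (16).

*The case $\sigma>0$, $R\le1$.* Consider the configuration with ones at $0<m_1<\dots<m_k$, in addition to $\xi_0=1$. Introduce these ones in increasing order. The weight of the configuration in (3), relative to the one with $k=0$, is then seen to be
$$\prod_{j=1}^k(\theta+j\sigma)\,b_{m_j}\,\omega(m_j,j),\qquad\omega(m,j)=\frac1{m-\sigma j}\prod_{i=m+1}^{n-1}\Big(1-\frac\sigma{i-\sigma j}\Big).\tag{17}$$
The last product is at most $\exp(-\sigma\sum_{i=m+1}^{n-1}1/i)\le t_m^\sigma$. So for $1\le j\le m$,
$$n\,t_m^{1-\sigma}\omega(m,j)\le\frac{m+1}{m-\sigma j}\le\frac2{1-\sigma}.\tag{18}$$
For fixed $j$ and $\delta>0$, the left side of (18) tends to one uniformly over $t_m\ge\delta$.

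Fix $k$, and regard (17) as a measure on the points $(t_{m_1},\dots,t_{m_k})$. By Lemma 4.4 and (18), it converges weakly to $\prod_{j\le k}(\theta+j\sigma)\,\nu^{\otimes k}$, restricted to increasing $k$-tuples. Its total mass $W_{n,k}$ therefore satisfies
$$W_{n,k}\to\frac{(1+\theta/\sigma)_k}{k!}R^k.\tag{19}$$

If $R=1$, these limits are finite and have an infinite sum. Hence $K_n\to\infty$ in $\pi_n$-probability. The predictive rule gives
$$(\theta+n)\hat G_n(u)\ge\alpha_0(u)\,E_{\pi_n}(\theta+\sigma K_n)\to\infty.$$

If $R<1$, fix $R'\in(R,1)$. Use the second bound in (18) for $t_m\le\delta$ and the first for $t_m>\delta$. Choosing $\delta$ and then $\varepsilon$ small, we get, for large $n$,
$$\sum_{m\ge1}b_m\max_{j\le m\wedge\varepsilon n}\omega(m,j)\le R'/\sigma.$$
Thus $W_{n,k}\le(1+\theta/\sigma)_kR'^k/k!$ for $k\le\varepsilon n$. By Lemma 4.3, $\pi_n(K_n>\varepsilon n)$ is exponentially small.

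It follows that $K_n$ is uniformly integrable. Also $K_n-1$ converges in law to the negative binomial distribution with weights proportional to the limits in (19). Its mean is $(1+\theta/\sigma)R/(1-R)$, so
$$E_{\pi_n}(\theta+\sigma K_n)\to\frac{\theta+\sigma}{1-R}.$$

Given $K_n-1=k$, the positions $t_{m_j}$ converge in law to the ordered values of $k$ independent draws $s_j$ from $\sigma\nu/R$. Further, $B_n\to t^{\sigma-1}$, and $x_n(1-A_n)$ converges in law to $(1-\sigma)\sum_j1\{s_j>t\}/s_j$. Taking expectations in (15) gives (16).

*The case $R>1$.* The assertion follows from part 2 of Theorem 4.1. □

### 4.5 Discussion and heuristics

Formula (19) explains the threshold. When many blocks are present, but far fewer than $n$, one more block multiplies the posterior weight by about $R$. For $R<1$ the posterior makes do with few distinct lifetimes, and it attributes almost all failures to the known risk. For $R>1$ blocks multiply until their number is of order $n$. In particular, discreteness of the prior does not by itself cause collapse, since Pitman–Yor priors are discrete and can lie in either phase.

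Equation (12) suggests why the second phase also fails. Its last term is mass carried by atoms at the observations. These atoms raise $G^*$, but they cannot account for a fresh observation distinct from the earlier ones. If $G^*$ were correct, too many failures would be left to the known risk, and (13) rules this out. These comments are interpretations and play no part in the proofs.

## 5 Concluding Remarks

For Gibbs-type priors with $0\le\sigma<1$ satisfying (C), and with positive densities for $F_0$ and $\alpha_0$, we have found the posterior limit below the right endpoint of any continuous $G_0$. The estimator collapses exactly when $R\le1$, and it is inconsistent for every value of $R$. For Dirichlet and Pitman–Yor priors we have also found the limit of $n\hat G_n(u)$.

Two questions remain open. At $R=1$ we have shown for Pitman–Yor priors that collapse is slower than $1/n$, but we have not found its order. For species sampling priors outside the class of Section 4, Theorem 3.1 gives inconsistency on an open dense set when $a$ is locally bounded, but it does not identify the limit.

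## References

De Blasi, P., Lijoi, A. and Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* **23**, 1299–1321.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Feng, S. and Hoppe, F.M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. *Ann. Appl. Probab.* **8**, 975–994.

Ghosh, J.K., Hjort, N.L., Messan, C. and Ramamoorthi, R.V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136**, 2297–2308.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138**, 5674–5685.

Griffiths, R.C. and Spanò, D. (2007). Record indices and age-ordered frequencies in Gibbs random partitions. arXiv:math/0701897.

James, L.F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* **3**, 187–199.

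Jang, G.H., Lee, J. and Lee, S. (2010). Posterior consistency of species sampling priors. *Statist. Sinica* **20**, 581–593.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29**, 666–686.

Lijoi, A., Mena, R.H. and Prünster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. *J. Roy. Statist. Soc. B* **69**, 715–740.

Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Nacu, Ş. (2006). Increments of random partitions. *Combin. Probab. Comput.* **15**, 589–595.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS Lecture Notes Monogr. Ser. **30**, 245–267.

Pruitt, R.C. (1992). An inconsistent Bayes estimator in bivariate survival curve analysis. *Statist. Probab. Lett.* **15**, 177–180.

Rojo, J. and Samaniego, F.J. (1991). On nonparametric maximum likelihood estimation of a distribution uniformly stochastically smaller than a standard. *Statist. Probab. Lett.* **11**, 267–271.

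Shyamalkumar, N.D. (1996a). Estimation of a survival function in a sub-class of a uniformly stochastically dominated family. Technical Report 96-20, Purdue University.

Shyamalkumar, N.D. (1996b). Partial posterior consistency using Dirichlet priors in estimation of survival function. Technical Report 96-21, Purdue University.
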